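\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\J{\mathbb{J}}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\Pc{\mathcal{P}}
\def\Lc{\mathcal{L}}
\def\Cc{\mathcal{C}}
\def\Ec{\mathcal{E}}
\def\Kc{\mathcal{K}}
\def\Xc{\mathcal{X}}
\def\As{\mathsf{A}}
\def\dd{\mathrm{d}}
\def\x{\times}
\def\eps{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{BSDEs on the Wasserstein space with continuous data:\\ existence for generators that are nonlinear at infinity}
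\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the backward stochastic differential equations on the Wasserstein space introduced by Djete, without common noise. We prove that a solution exists on any horizon and for every bounded upper semicontinuous terminal map, provided that the generator is continuous, satisfies mild boundedness conditions, and is nonlinear at infinity in $z$ in a one--sided sense. No convexity, Lipschitz continuity or differentiability is assumed, and no upper bound is placed on the growth rate in $z$. For a continuous generator $f=f(z)$ we obtain an exact criterion: the equation is solvable for every bounded continuous terminal map if and only if $f$ is not of the form $\beta\cdot z+o(|z|)$ at infinity.

\medskip
The solutions are built by convex integration and are not unique. For mean--field control problems with bounded continuous coefficients, a compact action set and sets of available drifts whose diameter is bounded below, the lower envelope of the solutions is the relaxed value function.
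\end{abstract}

\noindent{\bf MSC2020.} 60H30, 49N80, 35F21, 35R15.

\section{Introduction}

A classical backward stochastic differential equation (BSDE) asks for adapted processes $(Y,Z)$ such that
\[
Y_t=\xi+\int_t^T f_s(Y_s,Z_s)\,\dd s-\int_t^T Z_s\cdot\dd W_s .
\]
Pardoux and Peng \cite{PP} solved it for Lipschitz generators. For existence in the scalar case, continuity of the generator is enough, under linear growth (Lepeltier and San Mart\'in \cite{LSM}) or, for bounded $\xi$, under quadratic growth in $z$ (Kobylanski \cite{Kob}). None of these results needs any smoothness of $\xi$.

\medskip
Djete \cite{Dj} proposed a version of this equation whose state is a probability measure, called a W--BSDE. Its unknowns are two deterministic fields $Y(t,m)$ and $Z(t,x,m)$, which must satisfy a backward identity along the marginal laws of \emph{every} diffusion with bounded drift and identity covariance. W--BSDEs are related to mean--field control and to PDEs on the space of measures in the way BSDEs are related to stochastic control and semilinear PDEs. The existence results that we know of require differentiable data.

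\begin{itemize}
\item \textbf{Linear and quadratic generators.} In \cite[Section 2.4]{Dj}, existence is obtained for generators affine in $z$, when the terminal map $\psi$ has a bounded linear functional derivative. It is also stated for $f=\frac12z^2$, when $\psi$ is concave and has a bounded continuous Lions derivative. Other nonlinear generators, including Lipschitz ones, are reduced there to a system whose solvability is left open.

\item \textbf{Differentiable generators.} Djete and Martini \cite{DM} include a common noise. They construct a solution whenever a characteristic equation, which involves $\nabla_zf$, $\delta_mf$ and $\delta_m\psi$, has a regular solution. The sufficient conditions for smoothness that they report involve a small horizon or small data.
\end{itemize}

Viscosity theory for the associated PDE, for which we refer to Daudin, Jackson and Seeger \cite{DJS} and Bertucci and Lions \cite{BL}, concerns the first component only. It does not by itself supply a field $Z$ that works along every flow.

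\medskip
We ask which generators make the W--BSDE solvable for all bounded continuous terminal maps. Our answers hold in every dimension and on every horizon.

\begin{itemize}
\item \textbf{Existence} (Theorem \ref{thm:existence}). Let $f(t,x,m,y,z)$ be continuous, bounded when $(y,z)$ is bounded, and of linear growth in $y$ at $z=0$. Suppose that, for some $\eps>0$, the map $f-\eps(|z|+|f|)$ never has an affine majorant in $z$. Then there is a solution for every bounded upper semicontinuous $\psi$. For $f=\frac12|z|^2$, this removes both the concavity and the differentiability of $\psi$. The theorem also covers Lipschitz generators such as $|z|$, Isaacs generators such as $z_1^2-z_2^2$, and superquadratic generators.

\item \textbf{An exact criterion} (Theorem \ref{thm:criterion}). Let $f$ be the sum of a continuous map $f_0(z)$, a linear term with a bounded uniformly continuous coefficient, and a bounded continuous term. Then the equation is solvable for all bounded continuous $\psi$ if and only if $f_0$ is not asymptotically linear. So the linear generators, which are the easiest ones for classical BSDEs, need some regularity of $\psi$ beyond continuity.

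\item \textbf{Mean--field control} (Theorem \ref{thm:control}). Consider a control problem with bounded continuous coefficients, a compact action set, and sets of available drifts whose diameter is bounded below. Its relaxed value function is the infimum of the W--BSDE solutions.
\end{itemize}

The method is convex integration, which goes back to Gromov \cite{Gr}. In finite dimension, almost everywhere solutions of nonconvex Hamilton--Jacobi equations are constructed by related methods in Dacorogna and Marcellini \cite{DaM}; see also Deville and Matheron \cite{DeM}. Here no exceptional set of states can be discarded, since a flow may remain in it. We need a chain rule along all curves, as for the conservative fields of Bolte and Pauwels \cite{BP}, together with the equation at every point.

Two observations make this possible. First, a flow that stays in a hypersurface does not see the normal component of the gradient, so that component can be adjusted to solve the equation there. Second, for absolutely continuous $m$, all translates of a rapidly oscillating field $\zeta$ give almost the same value to $\int f(\zeta(x))\,m(\dd x)$. This yields the integrability of $Z$ along every flow under our weak condition on $f$.

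\medskip
The results have some limitations. Our solutions are not unique. We do not claim that they are viscosity solutions, or that $Z$ is continuous in $m$ as required by the comparison principles of \cite{Dj,DM}. We do not treat common noise, nor existence for asymptotically linear generators with smooth terminal maps.

\medskip
Section \ref{sec:main} recalls the definition and states the results. They are proved in Section \ref{sec:proofs}, with the help of two constructions given in Appendix \ref{sec:appendix}.

\medskip
{\bf\large Notations.} $(i)$ We write $\Pc$ for the set of Borel probability measures on $\R^d$, with the weak topology. It is metrized by the transport distance with cost $|x-x'|\wedge1$, and uniform continuity refers to this distance. We set $\la\phi,m\ra:=\int\phi\,\dd m$.

\smallskip
\noindent$(ii)$ The Lebesgue measure of a set $O$ is $|O|$, and $\|\cdot\|$ is the supremum norm. We denote by $C_0$ the space of continuous maps $\R^d\to\R^d$ vanishing at infinity, and we set $\Ec:=\{\nabla\phi:\phi\in C_c^\infty(\R^d)\}\subset C_0$.

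\section{Solvability of BSDEs on the Wasserstein space}\label{sec:main}

Fix $d\ge1$ and $T>0$. For $t_0\in[0,T)$, let $\Lc^{t_0}$ be the set of families $\mu=(\mu_t)_{t\in[t_0,T]}$ of marginal laws of a solution of
\[
\dd X_t=B(t,X_t)\,\dd t+\dd W_t ,
\]
where $W$ is a Brownian motion in $\R^d$, $B$ is bounded and Borel, and the initial law is arbitrary. We call $\mu$ a \emph{flow with drift $B$}. Let $f:[0,T]\x\R^d\x\Pc\x\R\x\R^d\to\R$ and $\psi:\Pc\to\R$ be Borel. The following is \cite[Definition 2.1]{Dj}, written in dimension $d$ and with the variable initial time of \cite[Section 2.3]{Dj}.

\begin{definition}\label{def:wbsde}
Two Borel maps $Y:[0,T]\x\Pc\to\R$ and $Z:[0,T]\x\R^d\x\Pc\to\R^d$ solve the {\rm W--BSDE} $(f,\psi)$ from $t_0$ if the following holds for every $\mu\in\Lc^{t_0}$ with drift $B$. With $Z_r:=Z(r,\cdot,\mu_r)$ and $f_r:=f(r,\cdot,\mu_r,Y(r,\mu_r),Z_r(\cdot))$,
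\begin{equation}\label{eq:integrability}
\int_{t_0}^T\la|f_r|+|Z_r|,\mu_r\ra\,\dd r<\infty,
\end{equation}
and
\begin{equation}\label{eq:wbsde}
Y(t,\mu_t)=\psi(\mu_T)+\int_t^T\la f_r-Z_r\cdot B(r,\cdot),\mu_r\ra\,\dd r,\qquad t\in[t_0,T].
\end{equation}
\end{definition}

The continuity of $t\mapsto Y(t,\mu_t)$, also required in \cite{Dj}, follows from these two conditions. A \emph{solution} means a solution from $0$. A \emph{global solution} is a single pair that is a solution from every $t_0\in[0,T)$.

\subsection{An existence result}

We use two assumptions.
\begin{itemize}
\item[(A1)] The map $f$ is continuous, it is bounded on each set $\{|y|+|z|\le R\}$, and $|f(t,x,m,y,0)|\le C(1+|y|)$ for some constant $C$.
\item[(A2)] There is $\eps>0$ such that, for each $(t,x,m,y)$, the map
\[
z\longmapsto f(t,x,m,y,z)-\eps\big(|z|+|f(t,x,m,y,z)|\big)
\]
is not bounded above by any affine function.
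\end{itemize}

\begin{theorem}\label{thm:existence}
Assume {\rm(A1)} and {\rm(A2)}, and let $\psi$ be bounded and upper semicontinuous. Then the {\rm W--BSDE} $(f,\psi)$ has a global solution $(Y,Z)$. The map $Y$ is bounded, it is continuous on $[0,T)\x\Pc$, and $Z$ is continuous in $x$. If $\psi$ is continuous, then $Y$ is continuous on $[0,T]\x\Pc$.
\end{theorem}

\begin{remark}\label{rem:examples}
(i) Changing $(Y,Z)$ into $(-Y,-Z)$ gives the same conclusion when $-f$ satisfies (A1) and (A2), and $\psi$ is bounded and lower semicontinuous.

\smallskip
(ii) Coercivity along one line is enough for (A2). Indeed, suppose that $f(t,x,m,y,se)\ge c|s|-C$ for all $s\in\R$. Here $c>0$ is fixed, while the unit vector $e$ and the constant $C$ may depend on $(t,x,m,y)$. For $\eps<c/(1+c)$, the map in (A2) tends to $+\infty$ at both ends of this line.

\smallskip
(iii) The proof shows that $Y(0,\cdot)$ can be made arbitrarily large. Hence the solution is never unique under these assumptions.
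\end{remark}

\paragraph*{The quadratic generator} Theorem \ref{thm:existence} contains the existence assertion of \cite[Proposition 2.23]{Dj}. We do not use the closed formula stated there,
\[
Y(t,m)=\sup_{m'\in\Pc}\big\{\psi(m'*m)-D\big(m'\,|\,\mathrm{Law}(W_{T-t})\big)\big\},
\]
in which $D$ is the relative entropy, because it does not hold in general. Take $d=1$, $\psi(m)=\la\cos,m\ra$ and $m=\frac12(\delta_0+\delta_\pi)$. The formula gives $Y(0,m)=0$. Now set $u(t,x):=\log\E[e^{\cos(x+W_{T-t})}]$, and write \eqref{eq:wbsde} for the bounded drift $B=\partial_xu$. Since $\frac12Z^2-ZB\ge-\frac12B^2$, It\^o's formula shows that every solution satisfies
\[
Y(0,m)\ge\la u(0,\cdot),m\ra=\tfrac12\log\big(\E[e^{\cos W_T}]\,\E[e^{-\cos W_T}]\big)>0 .
\]

\subsection{A necessary and sufficient condition}

Some nonlinearity at infinity is needed.

\begin{proposition}\label{prop:nonexistence}
Let $b:[0,T]\x\R^d\x\Pc\to\R^d$ be bounded and uniformly continuous. Assume that for every $\eps>0$ there is a constant $C_\eps$ with
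\[
|f(t,x,m,y,z)-b(t,x,m)\cdot z|\le\eps|z|+C_\eps\quad\mbox{for all }(t,x,m,y,z).
\]
Then there is a bounded uniformly continuous $\psi$ for which the {\rm W--BSDE} $(f,\psi)$ has no solution.
\end{proposition}

In the next class of generators, Theorem \ref{thm:existence} and Proposition \ref{prop:nonexistence} cover all cases.

\begin{theorem}\label{thm:criterion}
Let $f(t,x,m,y,z)=f_0(z)+b(t,x,m)\cdot z+f_1(t,x,m,y,z)$, where $f_0$ is continuous, $b$ is bounded and uniformly continuous, and $f_1$ is bounded and continuous. The following are equivalent.
\begin{itemize}
\item[{\rm(i)}] The {\rm W--BSDE} $(f,\psi)$ has a global solution for every bounded continuous $\psi$.
\item[{\rm(ii)}] It has a solution for every bounded uniformly continuous $\psi$.
\item[{\rm(iii)}] There is no $\beta\in\R^d$ such that $f_0(z)=\beta\cdot z+o(|z|)$ as $|z|\to\infty$.
\end{itemize}
\end{theorem}

\begin{remark}
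If $f_0$ is convex, concave or polynomial, (iii) says that $f_0$ is not affine. Condition (iii) also holds for $f_0(z)=z\sin\log\log(e+|z|)$ in dimension one, although every limit of $f_0(R\,\cdot)/R$ as $R\to\infty$ is linear.
\end{remark}

\subsection{Application to the optimal control of McKean--Vlasov equations}

Let $A$ be a compact metric space, and let $(b,L):[0,T]\x\R^d\x\Pc\x A\to\R^d\x\R$ be bounded and continuous. A \emph{relaxed control} from $(t_0,m_0)\in[0,T)\x\Pc$ consists of a Borel probability kernel $\alpha(t,x,\dd a)$ and a flow $\mu\in\Lc^{t_0}$ with $\mu_{t_0}=m_0$ and drift
\[
B(t,x)=\int_Ab(t,x,\mu_t,a)\,\alpha(t,x,\dd a).
\]
The value function and the Hamiltonian are
\begin{align*}
V(t_0,m_0)&:=\sup_{(\alpha,\mu)}\Big\{\int_{t_0}^T\!\!\int_{\R^d}\!\int_AL(t,x,\mu_t,a)\,\alpha(t,x,\dd a)\,\mu_t(\dd x)\,\dd t+\psi(\mu_T)\Big\},\\
f(t,x,m,z)&:=\max_{a\in A}\big\{L(t,x,m,a)+b(t,x,m,a)\cdot z\big\}.
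\end{align*}

\begin{theorem}\label{thm:control}
Assume that the diameter of $b(t,x,m,A)$ is bounded below by a positive constant, and that $\psi$ is bounded and upper semicontinuous. Then the {\rm W--BSDE} $(f,\psi)$ has global solutions, and for every $(t_0,m_0)\in[0,T)\x\Pc$,
\[
V(t_0,m_0)=\inf\big\{Y(t_0,m_0):(Y,Z)\mbox{ is a global solution}\big\}.
\]
\end{theorem}

\begin{remark}
The correspondence in \cite[Propositions 2.4 and 2.6]{Dj} assumes a solvable closed--loop equation in one direction and a regular optimal feedback in the other. Theorem \ref{thm:control} needs neither, but it does not assert that the infimum is attained.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Existence}

Throughout this subsection, (A1) and (A2) hold.

\subsubsection{Smooth maps and local solutions}

Let $S:=[0,T)\x\Pc$, a separable metric space with points $P=(t,m)$. Let $\J:=\R\x C_0$, a separable Banach space with norm $|(a,\zeta)|:=|a|+\|\zeta\|$. For $q=(a,\zeta)\in\J$, set
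\begin{align*}
F(P,y,\zeta)&:=\la f(t,\cdot,m,y,\zeta(\cdot)),m\ra,\qquad G(P,y,q):=a+F(P,y,\zeta),\\
N(P,y,\zeta)&:=\la|\zeta|+|f(t,\cdot,m,y,\zeta(\cdot))|,m\ra .
\end{align*}
We also write $N(P,y,q)$ for $N(P,y,\zeta)$. These maps are continuous: along a convergent sequence of arguments, the measures are tight, and the integrands are uniformly bounded and converge locally uniformly.

\medskip
A map is \emph{cylindrical} if it has the form $u(t,m)=g(t,\la\phi_1,m\ra,\dots,\la\phi_k,m\ra)$, with $g\in C^\infty(\R^{1+k})$ and $\phi_i\in C_c^\infty(\R^d)$. We then set
\[
\As u:=\partial_tg+\frac12\sum_i\partial_ig\,\la\Delta\phi_i,m\ra,\qquad\nabla u:=\sum_i\partial_ig\,\nabla\phi_i,\qquad Du:=(\As u,\nabla u)\in\R\x\Ec .
\]
The maps $u$ and $Du$ are bounded and continuous. Differentiating $u$ along $(1-s)m+s\delta_x$ shows that $Du(P)$ depends only on the values of $u$ near $P$. A map on an open subset of $S$ is \emph{smooth} if it is locally equal to a cylindrical map.

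The maps $\la\phi,\cdot\ra$ with $\phi\in C_c^\infty$ generate the topology of $\Pc$. Hence every neighborhood of $P$ contains the support of a cylindrical $\chi:S\to[0,1]$ with $\chi(P)=1$. We call $\chi$ a \emph{bump} at $P$.

For a flow $\mu$ with drift $B$ and for $q=(a,\zeta)$, write
\[
P_t:=(t,\mu_t),\qquad q\cdot v_t:=a+\la\zeta\cdot B(t,\cdot),\mu_t\ra ,
\]
so that $|q\cdot v_t|\le(1+\|B\|)|q|$. By It\^o's formula, $\frac{\dd}{\dd t}u(P_t)=Du(P_t)\cdot v_t$ a.e. for smooth $u$.

\begin{definition}
A \emph{local solution} on an open set $U\subset S$ consists of a continuous map $Y:U\to\R$ and a Borel map $q:U\to\J$ with two properties. First, $G(P,Y(P),q(P))=0$ for every $P\in U$. Second, for every flow, $t\mapsto Y(P_t)$ is locally Lipschitz on $\{t:P_t\in U\}$, with derivative $q(P_t)\cdot v_t$ a.e.
\end{definition}

We will often use the following standard fact.
\begin{itemize}
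\item[$(*)$] Two absolutely continuous functions of $t$ have the same derivative a.e. on the set where they coincide.
\end{itemize}

\begin{lemma}\label{lem:lattice}
Let $(Y_i,q_i)$ be countably many local solutions, on possibly different open sets. Suppose that, near each point of an open set $U$, the map $Y$ is obtained from finitely many $Y_i$ by taking minima and maxima. Set $q(P):=q_i(P)$ for the first $i$ with $Y_i(P)=Y(P)$. Then $(Y,q)$ is a local solution on $U$.
\end{lemma}

\begin{proof}
The map $Y$ is continuous and locally Lipschitz along flows, $q$ is Borel, and $G(\cdot,Y,q)=0$. It remains to apply $(*)$ on each set $\{t:Y(P_t)=Y_i(P_t)\}$.
\end{proof}

\subsubsection{Approximation of strict supersolutions}

Fix $(P_0,y_0)\in S\x\R$ and $K\in(0,\infty]$, and evaluate $G$ and $N$ at $(P_0,y_0)$. Let $\Cc_K(P_0,y_0)$ be the set of $p\in\R\x\Ec$ for which there is $e\in\R\x\Ec$ with
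\begin{equation}\label{eq:chord}
G(p)G(p+e)<0,\qquad G(p)G(p-e)<0,\qquad N<K\mbox{ on the segment }[p-e,p+e].
\end{equation}
This set is open in $\R\x\Ec$. Proposition \ref{prop:chord} constructs local solutions from such a pair $(p,e)$. Proposition \ref{prop:hull} shows that the convex hull of $\Cc_K$ is large. The next lemma connects the two.

\begin{lemma}\label{lem:local}
Let $\ell$ be smooth on $S$, with $D\ell(P_0)\in\conv\Cc_K(P_0,\ell(P_0))$. There are an open set $U\ni P_0$ and $\rho_0>0$ with the following property. For every cylindrical $\chi$ with $|\chi|+|D\chi|\le\rho_0$ and every $\delta>0$, there is a local solution $(Y,q)$ on $U$ with $|Y-\ell-\chi|\le\delta$ and $N(\cdot,Y,q)<K$.
\end{lemma}

\begin{proof}
Write $P_0=(t_0,m_0)$, $y_0:=\ell(P_0)$ and $p:=D\ell(P_0)=\sum_{i=1}^r\theta_ip_i$, where $\theta_i>0$, $\sum_i\theta_i=1$, and each $p_i$ satisfies \eqref{eq:chord} with some $e_i$. For $q=(a,\nabla\phi)\in\R\x\Ec$, define
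\[
\xi_q(t,m):=\big(a-\tfrac12\la\Delta\phi,m_0\ra\big)t+\la\phi,m\ra .
\]
This is linear in $q$, and $D\xi_q(P_0)=q$.

By continuity and the compactness of segments, we can choose $\rho>0$ and an open $U\ni P_0$ such that the following holds for $P\in U$ and $|y-y_0|\le\rho$. On the closed balls of radius $\rho$ around $p_i$ and $p_i\pm e_i$, the map $G(P,y,\cdot)$ has the sign that $G(P_0,y_0,\cdot)$ has at the center. Also, $N(P,y,\cdot)<K$ within distance $\rho$ of $[p_i-e_i,p_i+e_i]$. Shrink $U$ so that, on $U$,
\[
|\ell-y_0|\le\rho/4,\qquad|D\ell+D\xi_{p_i-p}-p_i|\le\rho/8,\qquad|D\xi_{e_i}-e_i|\le\rho/4 .
\]
Take $\rho_0:=\rho/8$, and set $u:=\ell+\chi$ and $u_i:=u+\xi_{p_i-p}$. Then $\sum_i\theta_iu_i=u$.

Let $\widetilde G$ be obtained from $G$ by projecting $y$ onto $[y_0-\rho,y_0+\rho]$, and let $\eta>0$. We apply Proposition \ref{prop:chord} to $\widetilde G$ or to $-\widetilde G$. For each $i$ and each $k\in\Z$, it gives a local solution $(Y_{i,k},q_{i,k})$ for $\widetilde G$ on $U$ such that
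\[
|Y_{i,k}-u_i-k\eta/\theta_i|\le\eta,\qquad\dist(q_{i,k},[p_i-e_i,p_i+e_i])\le\rho .
\]
Define
\[
Y:=\min\Big\{\max_{1\le i\le r}Y_{i,k_i}\ :\ k\in\Z^r,\ k_1+\dots+k_r=0\Big\}.
\]
On this lattice, $\max_ik_i\to\infty$ as $|k|\to\infty$, so only finitely many $k$ matter near a given point. By Lemma \ref{lem:lattice}, we obtain a local solution $(Y,q)$ for $\widetilde G$.

A maximum dominates the average with weights $\theta_i$, so $Y\ge u-\eta$. At each point, the numbers $\theta_i(u-u_i)/\eta$ have sum zero. Hence there are integers $k_i\le\theta_i(u-u_i)/\eta+1$ with sum zero, which gives $Y\le u+\eta+\eta/\min_i\theta_i$. For small $\eta$ we get $|Y-u|\le\delta$ and $|Y-y_0|\le\rho$. The projection is then inactive, and $N(\cdot,Y,q)<K$.
\end{proof}

\begin{proposition}\label{prop:approx}
Let $\ell$ be smooth on $S$, with $G(\cdot,\ell,D\ell)<0$. Suppose that, along every flow with any initial time $t_0$,
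\begin{equation}\label{eq:super}
\lim_{t\uparrow T}\ell(P_t)=\psi(\mu_T),\qquad\int_{t_0}^T\big(|\As\ell|+N(\cdot,\ell,D\ell)\big)(P_t)\,\dd t<\infty .
\end{equation}
Then, for every $\delta>0$, there is a global solution $(Y,Z)$ such that $Y$ is continuous on $S$, $Z$ is continuous in $x$, and $|Y-\ell|\le\delta(T-t)$ on $S$.
\end{proposition}

\begin{proof}
\textbf{Step 1: a covering of $S$.} Let $\Theta:=(N+|G|/\eps)(\cdot,\ell,D\ell)$, a continuous function on $S$, and let
\[
\Kc:=\big\{(t,m)\in S:\ m(O)\le|O|^{1/2}/(T-t)\mbox{ for every open }O\subset\R^d\big\}.
\]
This set is closed, since $m\mapsto m(O)$ is lower semicontinuous. The measures occurring in it are absolutely continuous. For $\mu\in\Lc^{t_0}$, Girsanov's theorem and the Cauchy--Schwarz inequality give $\mu_t(O)\le C_B(t-t_0)^{-d/4}|O|^{1/2}$. So every flow lies in $\Kc$ for $t$ close to $T$.

By Proposition \ref{prop:hull}, Lemma \ref{lem:local} applies at every $P_0\in S$ with a finite $K$. If $P_0\in\Kc$, we take $K=\Theta(P_0)+1$ and shrink $U$ so that $K\le\Theta+2$ on $U$. If $P_0\notin\Kc$, we shrink $U$ so that it misses $\Kc$. In both cases we also arrange that $\inf_U(T-t)>0$.

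By the Lindel\"of property, there are countably many such sets $U_j$, with constants $K_j$, and bumps $g_j$ supported in $U_j$, such that the sets $\{g_j>1/2\}$ cover $S$. Take smooth $\vartheta_1,\vartheta_2:\R\to[0,1]$ such that $\vartheta_1(0)=0$, $\vartheta_1=1$ on $[1/3,1]$, $\vartheta_2=1$ on $[0,1/3]$ and $\vartheta_2=0$ on $[1/2,1]$. The maps
\[
\chi_j:=\vartheta_1(g_j)\prod_{i<j}\vartheta_2(g_i)
\]
are cylindrical, $\supp\chi_j\subset U_j$, and these supports form a locally finite family. Moreover, $\chi_j(P)=1$ for the first $j$ with $g_j(P)\ge1/3$.

\medskip
\textbf{Step 2: gluing.} For small $\eta_j>0$, Lemma \ref{lem:local} gives a local solution $(Y_j,q_j)$ on $U_j$ with
\[
|Y_j-\ell-\eta_j(1-2\chi_j)|\le\eta_j/2,\qquad|Y_j-\ell|\le\delta(T-t),\qquad N(\cdot,Y_j,q_j)<K_j .
\]
Thus $Y_j<\ell$ where $\chi_j=1$, and $Y_j>\ell$ where $\chi_j=0$. Set $Y(P):=\min\{Y_j(P):P\in U_j\}$. The minimum is attained, and only at indices with $\chi_j(P)>0$. So near $P$, the map $Y$ is the minimum of the finitely many $Y_j$ with $P\in\supp\chi_j$.

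Lemma \ref{lem:lattice} gives a local solution $(Y,q)$ on $S$. By construction, $N(\cdot,Y,q)$ is locally bounded on $S$, and it is at most $\Theta+2$ on $\Kc$.

\medskip
\textbf{Step 3: the W--BSDE.} Write $q=(a,\zeta)$. Set $Z(t,x,m):=\zeta(t,m)(x)$ for $t<T$, $Z(T,\cdot,\cdot):=0$ and $Y(T,\cdot):=\psi$. These maps are Borel. Along a flow, $N(\cdot,Y,q)$ is bounded on compact subsets of $[t_0,T)$. Near $T$ it is bounded by $\Theta+2$, which is integrable by \eqref{eq:super}. This proves \eqref{eq:integrability}. Since $a=-F(\cdot,Y,\zeta)$, we have
\[
\frac{\dd}{\dd t}Y(P_t)=-\la f_t-Z_t\cdot B(t,\cdot),\mu_t\ra\quad\mbox{a.e.}
\]
Finally, $Y(P_t)\to\psi(\mu_T)$ as $t\uparrow T$, and \eqref{eq:wbsde} follows by integration.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:existence}}

\begin{proof}
We construct a map $\ell$ to which Proposition \ref{prop:approx} applies.

\medskip
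\textbf{Step 1: approximation of $\psi$ from above.} Let $\psi(m)<r\le\|\psi\|+1$, and let $\chi$ be a bump on $\Pc$ at $m$, supported in the open set $\{\psi<r\}$. The cylindrical map $r\chi+(\|\psi\|+1)(1-\chi)$ dominates $\psi$ and equals $r$ at $m$. By the Lindel\"of property, $\psi=\inf_{j\ge1}g_j$ for a sequence of such maps.

For $k\ge1$, choose a cylindrical $\psi_k$ within $4^{-k-1}$ of $\min_{j\le k}g_j+4^{-k}$. For $k\le0$, set $\psi_k:=\|\psi\|+3-k$. Then $\psi_k\downarrow\psi$. The difference $\psi_k-\psi_{k+1}$ is at least $4^{-k-1}$ for $k\ge1$, and at least $1$ for $k\le0$.

Interpolate $(\psi_k)_{k\in\Z}$ linearly in the index, and convolve in this variable with an even mollifier supported in $[-1,1]$. We obtain a map $\Psi(s,m)$, $s\in\R$, which is cylindrical on bounded intervals of $s$ and decreases to $\psi$ as $s\to\infty$. For $s\le-1$ it equals $\|\psi\|+3-s$. Moreover, $\partial_s\Psi\le-c(s)$ for a nonincreasing $c:\R\to(0,1]$ with $c=1$ on $(-\infty,-1]$.

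\medskip
\textbf{Step 2: a change of time.} Regard $\Psi_s:=\Psi(s,\cdot)$ as a cylindrical map that does not depend on $t$. By (A1), there is a locally bounded function $R$ on $\R$ such that
\[
1+|D\Psi_s|+N(\cdot,\Psi_s,D\Psi_s)\le R(s)\quad\mbox{on }S .
\]
We can take $R$ nondecreasing on $[0,\infty)$, with $R(s)=O(|s|)$ as $s\to-\infty$. Choose a smooth $\lambda$ with
\[
c(s)\lambda(s)\ge\big(2+(s^+)^2\big)R(s),\qquad\lambda(s)=O(|s|)\mbox{ as }s\to-\infty .
\]
Then $\int_0^\infty R/\lambda<\infty$ and $\int_{-\infty}^01/\lambda=\infty$. So the relation $\int_{s(t)}^\infty1/\lambda=T-t$ defines a smooth map $s$ on $[0,T)$, with $s'=\lambda(s)$ and $s(t)\to\infty$ as $t\uparrow T$. It satisfies
\begin{equation}\label{eq:R}
\int_0^TR(s(t))\,\dd t<\infty .
\end{equation}
Set $\ell(t,m):=\Psi(s(t),m)$ and $M:=-\partial_t\ell$. The map $\ell$ is bounded and smooth on $S$, and $M\ge2R(s(t))$. Therefore $G(\cdot,\ell,D\ell)\le-M+R(s(t))<0$.

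\medskip
\textbf{Step 3: verification of \eqref{eq:super}.} Along a flow,
\[
\Big|\frac{\dd}{\dd t}\ell(P_t)+M(P_t)\Big|\le(1+\|B\|)R(s(t)).
\]
Since $\ell$ is bounded and $M\ge0$, \eqref{eq:R} shows that $M(P_t)$ is integrable. This gives the second condition in \eqref{eq:super}. For $t$ close to $T$, the monotonicity of $R$ gives
\[
|\Psi(s(t),\mu_t)-\Psi(s(t),\mu_T)|\le(1+\|B\|)R(s(t))(T-t)\le(1+\|B\|)\int_t^TR(s(r))\,\dd r ,
\]
which tends to $0$. As $\Psi(s(t),\mu_T)\to\psi(\mu_T)$, the first condition holds too.

Proposition \ref{prop:approx} now provides the solution. We have $\psi\le\ell(t,\cdot)\le\Psi_s$ whenever $s(t)\ge s$, which gives continuity at time $T$ when $\psi$ is continuous. Finally, multiplying $\lambda$ by a large constant sends $s(0)$ to $-\infty$, and this proves Remark \ref{rem:examples}(iii).
\end{proof}

\subsection{The necessary and sufficient condition}

\subsubsection{Proof of Proposition \ref{prop:nonexistence}}

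\begin{proof}
\textbf{Step 1: the terminal map.} Let $\phi(x):=\arctan x_1$ and $K:=\|b\|+1$, and let $e_1$ be the first basis vector. For $h\in(0,T)$, $m\in\Pc$ and $\beta\in[-1,1]$, let $\mu^\beta\in\Lc^{T-h}$ start from $m$ with drift $B^\beta(x):=b(T-h,x,m)+\beta e_1$. The underlying process satisfies $\E|X_t-X_{T-h}|\le Kh+\sqrt{dh}$. By uniform continuity and It\^o's formula, there is $\omega(h)\to0$ as $h\to0$, independent of $(m,\beta)$, such that for all $t\in[T-h,T]$ and all $x$,
\begin{equation}\label{eq:frozen}
\begin{split}
&|b(t,x,\mu^\beta_t)-b(T-h,x,m)|\le\omega(h),\\
&\big|\la\phi,\mu^\beta_T-m\ra-h\la\tfrac12\Delta\phi+B^\beta\cdot\nabla\phi,m\ra\big|\le h\,\omega(h).
\end{split}
\end{equation}
Let $\eps_k:=4^{-k}/10$. Choose $h_k\downarrow0$ with $\omega(h_k)\le\eps_k^2$ and $C_{\eps_k}h_k\le\eps_k$. Then choose $\lambda_k>0$ inductively so that
\[
\frac{2\pi}{\lambda_k}\le h_k\eps_k^2,\qquad\frac{\pi}{\lambda_k}\sum_{j<k}4^{-j}\lambda_j\le\frac{4^{-k}}3 .
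\]
Set $g(r):=\sum_{k\ge1}4^{-k}\cos(\lambda_kr)$ and $\psi(m):=g(\la\phi,m\ra)$. The map $\psi$ is bounded and uniformly continuous.

A closed interval of length $h_k\eps_k^2$ contains two consecutive extrema of $\cos(\lambda_k\cdot)$. Comparing the values of $g$ at these points, its oscillation on the interval is at least $(2-\frac13-\frac23)4^{-k}=10\eps_k$.

\medskip
\textbf{Step 2: a uniform bound on $Z$.} Suppose that $(Y,Z)$ is a solution. Consider the flows in $\Lc^0$ that start from $\delta_0$ and whose drift is bounded by $K$. We claim that there are $t_*<T$ and such a drift $B^*$ for which
\begin{equation}\label{eq:uniformZ}
\int_{t_*}^T\la|Z_r|,\mu_r\ra\,\dd r\le1\quad\mbox{whenever }\|B\|\le K\mbox{ and }B=B^*\mbox{ before time }t_* .
\end{equation}
If not, we can construct times $0=t_0<t_1<\dots<T$ inductively, together with a drift bounded by $K$ on each $[t_j,t_{j+1})$, so that the integral over each of these intervals exceeds $1$. Concatenate these drifts, and use the drift $0$ after $\sup_jt_j$. The resulting flow violates \eqref{eq:integrability}, which proves the claim.

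\medskip
\textbf{Step 3: contradiction.} Let $\mu^*$ be the flow with drift $B^*$. Take $k$ with $T-h_k>t_*$, and use Step 1 with $h=h_k$ and $m=\mu^*_{T-h_k}$. For $|\beta|\le\eps_k$, follow $\mu^*$ until $T-h_k$, and $\mu^\beta$ afterwards. By \eqref{eq:wbsde}, \eqref{eq:frozen} and \eqref{eq:uniformZ},
\[
|\psi(\mu_T^\beta)-Y(T-h_k,m)|\le\eps_k+\omega(h_k)+|\beta|+C_{\eps_k}h_k\le4\eps_k .
\]
The map $\beta\mapsto\la\phi,\mu^\beta_T\ra$ is continuous by Girsanov's theorem. By \eqref{eq:frozen}, its range over $|\beta|\le\eps_k$ is an interval of length at least $2h_k(\eps_k\la\partial_1\phi,m\ra-\eps_k^2)$. This exceeds $h_k\eps_k^2$ for large $k$, because $\la\partial_1\phi,m\ra\to\la\partial_1\phi,\mu_T^*\ra>0$. The oscillation of $g$ on this interval is at most $8\eps_k$, contradicting Step 1.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:criterion}}

\begin{proof}
Clearly (i) implies (ii). Proposition \ref{prop:nonexistence}, applied with $b+\beta$ in place of $b$, shows that (ii) implies (iii).

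Assume (iii). We claim that $f_0$ or $-f_0$ satisfies (A2). If not, for every $\eps>0$ there are $\beta_\eps^\pm\in\R^d$ and $C_\eps$ such that
\[
\pm f_0(z)\le\beta_\eps^\pm\cdot z+C_\eps+\eps(|z|+|f_0(z)|).
\]
Taking $\eps=1/2$ shows that $f_0$ has linear growth. Hence $\pm f_0(z)\le\beta^\pm_\eps\cdot z+C'_\eps+C\eps|z|$, with $C$ independent of $\eps$. Adding the inequality for $(+,\eps)$ to the one for $(-,\eps')$ gives $|\beta_\eps^++\beta_{\eps'}^-|\le C(\eps+\eps')$. So $\beta_\eps^+$ and $-\beta_\eps^-$ have a common limit $\beta$ as $\eps\to0$. It follows that $f_0(z)=\beta\cdot z+o(|z|)$, contrary to (iii).

Since $|f|\le|f_0|+\|b\||z|+\|f_1\|$, the claim implies that $f$ or $-f$ satisfies (A2), with $\eps$ replaced by $\eps/(1+\|b\|)$. Assumption (A1) is clear. Theorem \ref{thm:existence} and Remark \ref{rem:examples}(i) then give (i).
\end{proof}

\subsection{Optimal control of McKean--Vlasov equations}

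We combine Proposition \ref{prop:approx} with the duality argument of Vinter and Lewis \cite{VL} and of Fleming and Vermes \cite{FV}. The passage from measures to sequences follows Lacker, Shkolnikov and Zhang \cite{LSZ}. We use two superposition principles.

\begin{itemize}
\item Ambrosio and Trevisan \cite[Theorem 7.1]{AT}. Suppose that a weakly continuous family of probability measures on $\R^{\mathbb N}$ solves the continuity equation, against smooth cylindrical functions, for a Borel field whose components are each bounded. Then it is the family of marginals of a random integral curve of that field.
\item Figalli \cite[Theorem 2.6]{Fi}. A probability solution of a Fokker--Planck equation on $\R^d$ with bounded Borel coefficients is the family of marginals of a weak solution of the corresponding SDE.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:control}]
\textbf{Step 1: existence and the lower bound.} The Hamiltonian $f$ satisfies (A1), and $|f|\le C(1+|z|)$. For each $(t,x,m)$ there are $b_1,b_2\in b(t,x,m,A)$ with $|b_1-b_2|\ge c>0$, and
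\[
f(t,x,m,z)\ge\tfrac12(b_1+b_2)\cdot z+\tfrac12|(b_1-b_2)\cdot z|-\|L\| .
\]
Restricting to the line spanned by $b_1-b_2$ shows that (A2) holds when $\eps(1+C)<c/2$. So global solutions exist. Along a relaxed control we have $f_r-Z_r\cdot B\ge\int_AL\,\dd\alpha$. By \eqref{eq:wbsde}, every global solution satisfies $Y\ge V$.

\medskip
\textbf{Step 2: a dual problem.} Fix $(t_0,m_0)$. Let $\Xc:=[t_0,T]\x\Pc(\R^d\x A)\x\Pc$, where the middle factor is the space of probability measures on $\R^d\x A$. Denote its points by $(t,\pi,\nu)$, and the first marginal of $\pi$ by $m$. For $\ell$ cylindrical on $[0,T]\x\Pc$, define bounded functions on $\Xc$ by
\begin{align*}
J&:=(T-t_0)\int L(t,x,m,a)\,\pi(\dd x,\dd a)+\psi(\nu),\\
R_\ell&:=\ell(t_0,m_0)-\ell(T,\nu)+(T-t_0)\Big(\As\ell(t,m)+\int b(t,x,m,a)\cdot\nabla\ell(t,m)(x)\,\pi(\dd x,\dd a)\Big).
\end{align*}
Set $c_*:=\inf_\ell\sup_\Xc(J+R_\ell)$. We first show that the infimum in the theorem is at most $c_*$.

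Choosing a measurable maximizer in the definition of $f$, we find
\[
\sup_\Xc(J+R_\ell)=\ell(t_0,m_0)+(T-t_0)\gamma_1+\gamma_2 ,
\]
where $\gamma_1$ is the supremum of $G(\cdot,\ell,D\ell)$ over $[t_0,T]\x\Pc$ and $\gamma_2:=\sup(\psi-\ell(T,\cdot))$. Given $\delta>0$, set
\[
\widehat\ell:=\ell+\gamma_2+(\gamma_1+\delta)(T-t)+\vartheta(t).
\]
Here $\vartheta$ is smooth and nonincreasing, $\vartheta(T)=0$, $\vartheta(t_0)\le\delta$, and $\vartheta'$ is sufficiently negative on $[0,t_0]$. Since $f$ does not depend on $y$, we get $G(\cdot,\widehat\ell,D\widehat\ell)<0$ on $S$ and $\widehat\ell(T,\cdot)\ge\psi$.

Proposition \ref{prop:approx} gives a global solution with terminal map $\widehat\ell(T,\cdot)$ that lies within $\delta T$ of $\widehat\ell$. Take its minimum with any global solution for $(f,\psi)$, using at each point the field $Z$ of the smaller one. By $(*)$, the result is a global solution for $(f,\psi)$. Its value at $(t_0,m_0)$ is at most $\sup_\Xc(J+R_\ell)+\delta(1+2T)$, as required.

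It remains to prove that $c_*\le V(t_0,m_0)$. We may assume that $c_*>-\infty$.

\medskip
\textbf{Step 3: an occupation measure.} The functional $g\mapsto\inf_\ell\sup_\Xc(g+R_\ell)$ is finite and sublinear on the bounded functions on $\Xc$. By the Hahn--Banach theorem, it dominates a linear functional $\mathsf I$ with $\mathsf I(J)=c_*$. In particular, $\mathsf I(g)\le\sup g$ for all $g$, and $\mathsf I(R_\ell)=0$ for all $\ell$.

Replacing $\R^d$ by its one--point compactification embeds $\Xc$ as a Borel subspace of a compact metrizable space $\widehat\Xc$. The functional $g\mapsto\mathsf I(g|_\Xc)$ on $C(\widehat\Xc)$ is a probability measure $\Q$. Let $\phi_k:=\phi(\cdot/k)$, where $\phi\in C_c^\infty$ equals $1$ near $0$. Taking $\ell=(T-t)\la\phi_k,m\ra$ and then $\ell=\la\phi_k,m\ra$, we see that both $\int\la\phi_k,m\ra\,\dd\Q$ and $\int\la\phi_k,\nu\ra\,\dd\Q$ equal $\la\phi_k,m_0\ra+O(1/k)$. Hence $\Q(\Xc)=1$.

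A bounded upper semicontinuous $g$ on $\Xc$ extends to such a function on $\widehat\Xc$, and the extension is a decreasing limit of continuous functions. So $\mathsf I(g)\le\int g\,\dd\Q$. Applying this to $J$ and to $\pm R_\ell$ gives
\begin{equation}\label{eq:occupation}
c_*\le\int J\,\dd\Q,\qquad\int R_\ell\,\dd\Q=0\quad\mbox{for all cylindrical }\ell .
\end{equation}

\textbf{Step 4: superposition.} Maps $\ell$ that depend only on $t$ show that $t$ is uniformly distributed under $\Q$. Let $\Q_t$ be the conditional law of $m$ given $t$. Let $\pi_{t,m}$ be the conditional mean of $\pi$ given $(t,m)$; its first marginal is $m$. Choose $(\varphi_i)_{i\ge1}$ dense in $C_c^\infty$ for the $C^2_b$ norm, and identify $m$ with $(\la\varphi_i,m\ra)_i\in\R^{\mathbb N}$.

By \eqref{eq:occupation}, $(\Q_t)$ solves the continuity equation for the field with components
\[
\int\big(\tfrac12\Delta\varphi_i(x)+b(t,x,m,a)\cdot\nabla\varphi_i(x)\big)\,\pi_{t,m}(\dd x,\dd a),
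\]
extended by zero outside $\Pc$. The measures $\Q_t$ live on a compact subset of $\R^{\mathbb N}$, so they have a weakly continuous version there. By \eqref{eq:occupation} again, its endpoints are $\delta_{m_0}$ and the law of $\nu$.

The first superposition principle gives a random curve $(\mu_t)$ with these marginals. Almost surely, it takes values in $\Pc$ for a.e. $t$ and at both endpoints. Disintegrate $\pi_{t,\mu_t}(\dd x,\dd a)\,\dd t=\alpha(t,x,\dd a)\,\mu_t(\dd x)\,\dd t$. Then $(\mu_t)$ solves the Fokker--Planck equation from $m_0$ with drift $\int_Ab(t,x,\mu_t,a)\,\alpha(t,x,\dd a)$. By the second principle, $(\alpha,\mu)$ is a relaxed control, after a modification of $\mu$ on a null subset of $(t_0,T)$.

The expected reward of this random control is $\int J\,\dd\Q$. Therefore $c_*\le V(t_0,m_0)$.
\end{proof}

\appendix
\section{Technical results}\label{sec:appendix}

\subsection{Convex integration in one direction}

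In this subsection, $G:S\x\R\x\J\to\R$ is an arbitrary continuous map, and local solutions refer to this map.

\begin{proposition}\label{prop:chord}
Let $U\subset S$ be open, $p,e\in\J$ and $\rho>0$. Assume that, for all $(P,y)\in U\x\R$ and $|q|\le\rho$,
\[
G(P,y,p+q)<0<G(P,y,p\pm e+q).
\]
Let $u$ be smooth on $U$ and let $\xi$ be cylindrical, with $|Du-p|\le\rho/4$ and $|D\xi-e|\le\rho/4$ on $U$. Then, for every $\delta>0$, there is a local solution $(Y,q)$ on $U$ with $|Y-u|\le\delta$ and $\dist(q,[p-e,p+e])\le\rho$.
\end{proposition}

\begin{proof}
Let $\kappa_n:=2^{-n}\min(\rho/32,\delta/4)$. We construct open sets $U=U_0\supset U_1\supset\cdots$ and continuous maps $u_n$ on $U$. Each $u_n$ is smooth on $U_n$, where it satisfies
\begin{equation}\label{eq:induction}
Du_n=r_n+s_nD\xi,\qquad G(\cdot,u_n,Du_n)<0,
\end{equation}
with $s_n:U_n\to(-1,1)$ locally constant. For $n\ge1$ we also require, on $U_n$,
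\begin{equation}\label{eq:induction2}
|r_n-r_{n-1}|\le4\kappa_{n-1},\qquad G(\cdot,u_n,Du_n)>-\kappa_{n-1}.
\end{equation}
We start from $u_0=u$, $r_0=Du$ and $s_0=0$. The first bound in \eqref{eq:induction2} implies $|r_n-p|\le\rho/2$. Steps 1 to 3 describe the passage from $n$ to $n+1$.

\medskip
\textbf{Step 1: local choice of slopes.} For $P\in U_n$, the map $\alpha\mapsto G(P,u_n(P),Du_n(P)+\alpha D\xi(P))$ is negative at $0$ and positive at $\pm1-s_n(P)$. So, on each side of $0$, it takes a value in $(-\kappa_n,0)$ before reaching these points. By continuity, $P$ has an open neighborhood $O\subset U_n$, with constants $\alpha_O^\pm\in(0,2)$ and $\tau_O\in(0,\kappa_n]$, such that:
\begin{itemize}
\item $s_n$ is constant on $O$, and $|s_n\pm\alpha_O^\pm|<1$;
\item $t$ and $Du_n$ oscillate by at most $\kappa_n$ on $O$, and $\tau_O\le\dist(O,S\setminus U_n)$;
\item for $|y|\le4\tau_O$ and $|q|\le4\tau_O$,
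\begin{equation}\label{eq:tolerance}
-\kappa_n<G\big(\cdot,u_n+y,Du_n\pm\alpha_O^\pm D\xi+q\big)<0\quad\mbox{on }O.
\end{equation}
\end{itemize}
By paracompactness, we may take the sets $O$ to form a locally finite cover of $U_n$.

\medskip
\textbf{Step 2: decomposition into cells.} For each $P\in U_n$, choose a bump $\chi$ at $P$ whose support lies in one set $O$ and meets only finitely many of them. Choose $\eta>0$ such that $\eta(1+\sup|D\chi|)\le\tau_{O'}$ for every $O'$ that meets this support. Define
\[
h^\pm:=\eta\chi\pm(\xi-\xi(P)),\qquad\Lambda:=\{h^+>0,\ h^->0\}.
\]
Since $h^++h^-=2\eta\chi$, we have $P\in\Lambda\subset O$. On every member $O'$ of the cover,
\begin{equation}\label{eq:normal}
|Dh^\pm\mp D\xi|\le\tau_{O'} .
\end{equation}
Select countably many of the sets $\Lambda$, say $\Lambda_j=\{h_j^+>0,\,h_j^->0\}\subset O_j$, that cover $U_n$. The \emph{cells of stage $n$} are the open sets
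\[
V=\Lambda_j\cap\bigcap_{i<j}\{h_i^{\sigma_i}<0\},\qquad j\ge1,\quad\sigma\in\{+,-\}^{j-1}.
\]
A cell of index $j$ misses $\Lambda_i$ for $i<j$, and $h_i^+$ and $h_i^-$ are never both negative. So the cells are pairwise disjoint, and they are locally finite in $U_n$. By considering the first $\Lambda_j$ that contains a given point, we see that a point of $U_n$ lying in no cell is a zero of some $h_i^\pm$.

\medskip
\textbf{Step 3: the perturbation.} Fix a cell $V$ of index $j$, and write $\alpha^\pm$ and $\tau$ for the constants of $O_j$. The cell is the set where the maps $h_j^+$, $h_j^-$ and $-h_i^{\sigma_i}$, $i<j$, are all positive. Split these maps into two nonempty families $\mathcal G^+$ and $\mathcal G^-$, according to the sign in front of $\xi$. On $V$, define
\[
H^\pm:=\Big(\sum_{g\in\mathcal G^\pm}g^{-k}\Big)^{-1/k}.
\]
These maps are smooth, and
\[
0<H^\pm\le\min_{g\in\mathcal G^\pm}g,\qquad DH^\pm=\sum_{g\in\mathcal G^\pm}(H^\pm/g)^{k+1}Dg .
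\]
Since $\sum_g(H^\pm/g)^k=1$, the sum of the coefficients in the last formula lies between $(\#\mathcal G^\pm)^{-1/k}$ and $1$. By \eqref{eq:normal}, we can choose $k$, depending on $V$, so large that
\begin{equation}\label{eq:H}
|DH^\pm\mp D\xi|\le2\tau\quad\mbox{on }V.
\end{equation}
Set $w_n:=\min(\alpha^+H^+,\alpha^-H^-)$ on each cell, and $w_n:=0$ elsewhere.

On $V$ we have $0<w_n\le2\min(h_j^+,h_j^-)\le2\tau$, and $w_n$ tends to $0$ at $\partial V$. The cells are locally finite in $U_n$, and $w_n\le2\dist(\cdot,S\setminus U_n)$. Hence $w_n$ is continuous on $S$. Along a flow, it is locally Lipschitz outside its zero set, with a uniform constant by \eqref{eq:H}. It is therefore Lipschitz along the flow.

Let $u_{n+1}:=u_n+w_n$, and let $U_{n+1}$ be the union over all cells of the sets $\{P\in V:\alpha^+H^+\ne\alpha^-H^-\}$. On the part of $U_{n+1}$ where $w_n=\alpha^\pm H^\pm$, set
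\[
s_{n+1}:=s_n\pm\alpha^\pm,\qquad r_{n+1}:=r_n+\alpha^\pm(DH^\pm\mp D\xi).
\]
Then \eqref{eq:tolerance} and \eqref{eq:H} give \eqref{eq:induction} and \eqref{eq:induction2} for $n+1$.

\medskip
\textbf{Step 4: the limit.} Since $0\le w_n\le2\kappa_n$, the sequence $(u_n)$ converges uniformly to a continuous map $Y$ with $|Y-u|\le\delta$. Moreover,
\begin{equation}\label{eq:frozenY}
Y=u_n\mbox{ outside the cells of stage }n,\qquad Y=u_{n+1}\mbox{ outside }U_{n+1}.
\end{equation}
Consider a time interval during which a flow stays in $U$. By $(*)$, the derivative of $u_{n+1}(P_t)$ is a.e. equal either to that of $u_n(P_t)$ or to $D(u_n+\alpha^\pm H^\pm)(P_t)\cdot v_t$. By induction, it is bounded by $(|p|+|e|+\rho)(1+\|B\|)$. So $t\mapsto Y(P_t)$ is Lipschitz on this interval.

\medskip
\textbf{Step 5: the field $q$ on $U_n\setminus U_{n+1}$.} We split this set into countably many disjoint Borel sets $\Sigma$ of the following two kinds.
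\begin{itemize}
\item $\Sigma$ meets no cell, and some $h_i^\pm$ vanishes on it. We set $\widetilde u:=u_n$, $s:=s_n$ and $h:=\pm h_i^\pm$.
\item $\Sigma=\{P\in V:\alpha^+H^+=\alpha^-H^-\}$ for a cell $V$. We set $\widetilde u:=u_n+\alpha^+H^+$, $s:=s_n+\alpha^+$ and $h:=(\alpha^+H^+-\alpha^-H^-)/(\alpha^++\alpha^-)$.
\end{itemize}
In both cases, $\widetilde u$ and $h$ are smooth near $\Sigma$. On $\Sigma$, we have $|s|<1$ and
\[
Y=\widetilde u,\qquad h=0,\qquad|Dh-D\xi|\le2\kappa_n,\qquad|D\widetilde u-sD\xi-p|\le\rho/2 .
\]
For $\lambda\in[0,1]$, let $q_\lambda:=D\widetilde u+(\lambda-s)Dh$. Then
\[
|q_\lambda-p-\lambda e|\le\rho/2+\rho/4+4\kappa_n\le\rho ,
\]
so $G(\cdot,Y,q_0)<0<G(\cdot,Y,q_1)$ on $\Sigma$. We set $q:=q_{\lambda_*}$, where $\lambda_*$ is the smallest zero of $\lambda\mapsto G(\cdot,Y,q_\lambda)$. This choice is Borel, because $\{\lambda_*\le c\}=\{\max_{\lambda\in[0,c]}G(\cdot,Y,q_\lambda)\ge0\}$.

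By $(*)$, for a.e. $t$ with $P_t\in\Sigma$, we have $\frac{\dd}{\dd t}Y(P_t)=D\widetilde u(P_t)\cdot v_t$ and $Dh(P_t)\cdot v_t=0$. Hence $\frac{\dd}{\dd t}Y(P_t)=q(P_t)\cdot v_t$ for these $t$.

\medskip
\textbf{Step 6: the field $q$ on $U_\infty:=\bigcap_nU_n$.} Here we set
\[
q:=\lim_nr_n+\big(\limsup_ns_n\big)D\xi .
\]
This map is Borel, and it lies within $\rho$ of $[p-e,p+e]$. At each point it is the limit of a subsequence of $(Du_n)$. So $G(\cdot,Y,q)=0$, by \eqref{eq:induction} and \eqref{eq:induction2}.

Fix a flow. Let $t$ be an interior point of $\{r:P_r\in U\}$ with $P_t\in U_\infty$. Discarding a null set, we may assume that $r\mapsto Y(P_r)$ is differentiable at $t$. Since $\J$ is separable, we may also assume that $t$ is a Lebesgue point of $r\mapsto q'\cdot v_r$ for every $q'\in\J$.

Let $V_n$ be the cell of stage $n$ that contains $P_t$. Let $I_n$ be the connected component of $\{r:P_r\in V_n\}$ that contains $t$. Its length is at most $\kappa_n$. So for large $n$, it is an interval $(a_n,b_n)$ with $P_{a_n},P_{b_n}\in U\cap\partial V_n$. The cells of stage $n$ are open and disjoint, so these two points lie in none of them. By \eqref{eq:frozenY} and the bound on the oscillation of $Du_n$,
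\[
\frac{Y(P_{b_n})-Y(P_{a_n})}{b_n-a_n}=\frac1{|I_n|}\int_{I_n}Du_n(P_r)\cdot v_r\,\dd r=\frac1{|I_n|}\int_{I_n}Du_n(P_t)\cdot v_r\,\dd r+O(\kappa_n).
\]
Since $a_n<t<b_n$, the left side tends to $\frac{\dd}{\dd t}Y(P_t)$. Along a subsequence with $Du_n(P_t)\to q(P_t)$, the right side tends to $q(P_t)\cdot v_t$. Thus $(Y,q)$ is a local solution.
\end{proof}

\subsection{The convex hull of $\Cc_K$}

We return to the map $G$ of Section \ref{sec:proofs}, under (A1) and (A2). We fix $P_0=(t,m)\in S$ and $y_0\in\R$. We omit them from the notation, and write $f(x,z)$, $F(\zeta)$, $N(\zeta)$, $G(p)$ and $\Cc_K$.

Let $Q:=(0,1)^d$. We use the scalar relaxation formula \cite[Theorems 5.3 and 6.9]{Da}: if $g:\R^d\to\R$ is continuous and bounded above, its concave envelope at $z$ equals
\begin{equation}\label{eq:relax}
\sup_{\phi\in C_c^\infty(Q)}\int_Qg(z+\nabla\phi(u))\,\dd u .
\end{equation}
The passage from Lipschitz to smooth test functions is by cutoff and mollification. If $g$ is continuous and has no affine majorant, its concave envelope is identically $+\infty$. Applying the formula to $g\wedge n$ and letting $n\to\infty$ shows that \eqref{eq:relax} is then $+\infty$ for every $z$.

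\begin{proposition}\label{prop:hull}
Let $p\in\R\x\Ec$ satisfy $G(p)<0$. Then $p\in\conv\Cc_K$ for some finite $K$. If $m$ is absolutely continuous, this holds for every $K>N(p)+|G(p)|/\eps$.
\end{proposition}

\begin{proof}
We treat two cases together: $K=\infty$ with $m$ arbitrary, and $K<\infty$ with $m$ absolutely continuous. All closures are taken in $\R\x\Ec$. Define the following subsets of this space:
\[
\Gamma_K:=\{G=0,\ N<K\},\qquad\Omega_K:=\{G<0,\ N+|G|/\eps<K\}.
\]

\textbf{Step 1: $\Gamma_K$ lies in the closure of $\Cc_K$.} Let $(a,\zeta)\in\Gamma_K$. Fix $x_0\in\supp m$, and write $\bar f:=f(x_0,\cdot)$. We claim that, for a dense set of points $z$, there is $v$ with
\begin{equation}\label{eq:second}
\bar f(z+v)+\bar f(z-v)\ne2\bar f(z).
\end{equation}
Otherwise, the graph of $\bar f$ is symmetric about $(z,\bar f(z))$ for all $z$ in some ball. Composing two of these symmetries gives
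\[
\bar f(w+2z'-2z)-\bar f(w)=2\bar f(z')-2\bar f(z)
\]
for all $w\in\R^d$ and all $z,z'$ in the ball. Small increments of $\bar f$ then do not depend on the base point, so the continuous map $\bar f$ is affine. This contradicts (A2), and proves the claim.

We can therefore choose $\zeta'\in\Ec$ arbitrarily close to $\zeta$, such that $N(\zeta')<K$ and \eqref{eq:second} holds at $z=\zeta'(x_0)$ for some $v$. The map
\[
\gamma(x,w):=f(x,\zeta'(x)+w)+f(x,\zeta'(x)-w)-2f(x,\zeta'(x))
\]
is even in $w$ and vanishes at $w=0$. For every small ball $O$ around $x_0$, we have $\int_O\gamma(x,v)\,m(\dd x)\ne0$.

Take $\chi\in C_c^\infty(O)$ with values in $[0,1]$, equal to $1$ on most of the $m$--mass of $O$. Take a smooth $1$--periodic $\phi$ with $|\phi'|\le1$, and with $|\phi'|=1$ on most of a period. Consider
\[
\eta:=\nabla\big[k^{-1}\chi(x)\phi(kv\cdot x+h)\big]=\chi(x)\phi'(kv\cdot x+h)\,v+O(1/k).
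\]
With suitable $\chi$ and $\phi$, and then large $k$, the average of $\int\gamma(x,\eta(x))\,m(\dd x)$ over $h\in[0,1]$ is as close as we wish to $\int_O\gamma(x,v)\,m(\dd x)$. So there is $\eta\in\Ec$, supported in $O$, such that
\[
\|\eta\|\le|v|+1,\qquad c:=\tfrac12\big(F(\zeta'+\eta)+F(\zeta'-\eta)\big)-F(\zeta')\ne0 .
\]
For $|s|\le1$, we have $N(\zeta'+s\eta)\le N(\zeta')+C\,m(O)$, with $C$ independent of $O$. When $K$ is finite, $m$ has no atoms, so this is less than $K$ for small $O$.

For $\lambda\in(0,1)$, set
\[
p_\lambda:=(-F(\zeta')-\lambda c,\ \zeta'),\qquad e:=\big(\tfrac12F(\zeta'-\eta)-\tfrac12F(\zeta'+\eta),\ \eta\big).
\]
Then $G(p_\lambda)=-\lambda c$ and $G(p_\lambda\pm e)=(1-\lambda)c$, so $p_\lambda\in\Cc_K$. We conclude by letting $\lambda\to0$, and then $\zeta'\to\zeta$.

\medskip
\textbf{Step 2: $\Omega_K$ lies in the closed convex hull of $\Gamma_K$.} Let $p=(a,\zeta)\in\Omega_K$. Set $M:=-G(p)>0$, $M':=M+\eps N(\zeta)$ and $g:=f-\eps(|z|+|f|)$. By (A2), \eqref{eq:relax} and continuity, each point of $\R^d$ has a neighborhood on which
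\[
\int_Qg(x,\zeta(x)+\nabla\phi(u))\,\dd u>g(x,\zeta(x))+2M'
\]
holds with a fixed $\phi\in C_c^\infty(Q)$. By inner regularity, there are finitely many disjoint compact sets $C_j$, of total $m$--mass larger than $1/2$, and maps $\phi_j$ such that this inequality holds on $C_j$ with $\phi=\phi_j$.

Take $\chi_j\in C_c^\infty(\R^d)$ with values in $[0,1]$ and disjoint supports. Set $\omega(x,u):=\sum_j\chi_j(x)\nabla\phi_j(u)$, and
\[
\Delta_F:=\int_QF(\zeta+\omega(\cdot,u))\,\dd u-F(\zeta),\qquad\Delta_N:=\int_QN(\zeta+\omega(\cdot,u))\,\dd u-N(\zeta).
\]
Letting $\chi_j$ tend pointwise to $\mathbf 1_{C_j}$, dominated convergence allows us to arrange that $\Delta_F-\eps\Delta_N>M'$. Since $\Delta_N\ge-N(\zeta)$, this gives $\Delta_F>M$. It also gives $\Delta_N<\Delta_F/\eps$.

Replacing each $\phi_j$ by $\lambda\phi_j(\cdot/\lambda)$, with $\lambda\in(0,1)$, multiplies both $\Delta_F$ and $\Delta_N$ by $\lambda^d$. So we may assume that
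\begin{equation}\label{eq:budget}
\Delta_F=M,\qquad\Delta_N\le M/\eps .
\end{equation}
Extend each $\phi_j$ periodically and subtract its mean. For $h\in Q$ and $k\ge1$, define
\[
\eta_{k,h}(x):=\nabla\Big[k^{-1}\sum_j\chi_j(x)\phi_j(kx+h)\Big]=\omega(x,kx+h)+O(1/k).
\]
Then $\eta_{k,h}\in\Ec$ and $\int_Q\eta_{k,h}\,\dd h=0$. The points
\[
p_{k,h}:=\big(-F(\zeta+\eta_{k,h}),\ \zeta+\eta_{k,h}\big)
\]
satisfy $G(p_{k,h})=0$. By periodicity, Fubini's theorem and \eqref{eq:budget},
\[
\int_Qp_{k,h}\,\dd h\longrightarrow(-F(\zeta)-M,\ \zeta)=p\quad\mbox{as }k\to\infty .
\]
If $m$ is absolutely continuous, we also have $N(\zeta+\eta_{k,h})\to N(\zeta)+\Delta_N$, \emph{uniformly in $h$}. To see this, approximate $|\zeta(x)+\omega(x,u)|+|f(x,\zeta(x)+\omega(x,u))|$ uniformly by trigonometric polynomials in $u$ with bounded continuous coefficients. This is possible because the function does not depend on $u$ outside a compact set of $x$. Then apply the Riemann--Lebesgue lemma to each nonzero frequency. By \eqref{eq:budget}, the limit is less than $K$.

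In both cases, $p_{k,h}\in\Gamma_K$ for all $h$ once $k$ is large. The integral of $p_{k,h}$ over $h$ is a limit of Riemann sums, so $p$ belongs to the closed convex hull of $\Gamma_K$.

\medskip
\textbf{Step 3: conclusion.} By Steps 1 and 2, the open set $\Omega_K$ is contained in the closure of the open convex set $\conv\Cc_K$. In a normed space, an open convex set is the interior of its closure. Hence $\Omega_K\subset\conv\Cc_K$. This proves the second assertion.

For $K=\infty$, we obtain $p\in\conv\Cc_\infty$ whenever $G(p)<0$. Such a convex combination involves finitely many compact segments, on which $N$ is bounded. This proves the first assertion.
\end{proof}

\end{document}
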